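# The Sample Complexity of Distilling Noise-Stable Implicit Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional variational inference handles an implicit prior by fitting a surrogate to $M$ functions drawn from it. We determine how large $M$ must be. We consider priors $f=g(\cdot,\mathbf z)$, where $g$ is unknown and $\mathbf z$ is a standard Gaussian vector of arbitrary dimension. We assume $\mathbb E\|\nabla_{\mathbf z}g\|^2\le L$ and $\mathbb E f^4\le B^2$, with $B\ge2L$. Such bounds hold for standard Bayesian neural networks of fixed depth, at every width and input dimension.

Error is measured by the forward grid-functional KL divergence per point. The grid has $N$ points on average, drawn independently from an atomless law, and the observation noise is Gaussian with variance $\sigma^2$. We prove that for $N^k\ll M\ll N^{k+1}$ the minimax error converges to
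$$\tfrac12\log\Big(1+\frac{L}{(k+1)\sigma^2}\Big).$$
Thus polynomially many samples suffice for any fixed accuracy per point, whatever the latent dimension. Gaussian surrogates cannot improve on the value at $k=1$ in the worst case. The proof rests on a new inequality that compresses the latent space to $O(N)$ bits without raising the generator's polynomial degree. The results are statistical: our estimator is not computationally efficient.

## 1 Introduction

Function-space inference [1, 2, 3] aims to make any stochastic process that can be simulated usable as a prior. Variational implicit processes (VIPs) [3] replace the prior by a Gaussian process estimated from function samples. Ma and Hernández-Lobato [1] instead *distill* the prior into a non-Gaussian stochastic process generator (SPG). They also introduce the grid-functional KL divergence, which can be finite when the KL divergence between the processes is infinite [4].

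This approach depends on the samples saying enough about the prior. The expressiveness theorem of [1] does not address that question, and general bounds are discouraging. Reweighting prior samples takes a number of draws exponential in the information gained from the data [7]. Nonparametric rates for generators deteriorate with the latent or intrinsic dimension [8, 9]. For a Bayesian neural network (BNN), the latent dimension is the number of weights.

We show that the latent dimension can be removed from the problem. The minimax error is governed by the generator's stability under perturbation of its random input, as measured by its Hermite spectrum. For generators with Gaussian latents and bounded fourth moment, observed with Gaussian noise, we obtain the following results.

- **An exact minimax law.** For $N^k\ll M\ll N^{k+1}$, the minimax error per point tends to $\frac12\log(1+\tau_k/\sigma^2)$, where $\tau_k$ bounds the generator's variance above Hermite degree $k$ (Theorem 1). This is also the minimax excess log loss of prediction, averaged over training set sizes.
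- **A universal decoder.** An SPG with $O(N)$ latent variables and one fixed decoder attains this value up to any fixed tolerance. Only its basis functions and noise level depend on the prior (Propositions 1–3).
- **A new role for the grid-functional KL divergence.** Minimizing it turns inconsistent estimates of marginals into one stochastic process, at arbitrarily small cost (Proposition 4).
- **Matching lower bounds.** No method does better, even if it sees the latent input behind each sample. Gaussian surrogates stop at $k=1$ (Propositions 5 and 6).

## 2 Backgrounds

**Implicit processes.** Let $(\mathcal T,\rho)$ be an atomless standard probability space of inputs, such as a box with the uniform distribution. By a *process* we mean a probability measure on $L^2(\rho)$. An *implicit process* is the law of $f=g(\cdot,\mathbf z)$, where $g$ is measurable and $\mathbf z\sim\mathcal N(0,I_J)$. None of our bounds depends on $J$.

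**Hermite spectrum.** Write $g=\sum_{j\ge0}g_j$, where $g_j(\mathbf x,\cdot)$ is the degree-$j$ Hermite component of $g(\mathbf x,\cdot)$. Put $g_{\le k}=\sum_{j\le k}g_j$. Norms $\|\cdot\|_r$ are taken over both $\mathbf x\sim\rho$ and $\mathbf z$. We use three standard facts [23]. If $\mathbf z'$ is an $r$-correlated copy of $\mathbf z$, then
$$\mathbb E\|\nabla_{\mathbf z}g\|^2=\sum_jj\|g_j\|_2^2,\qquad \mathbb E\big(g(\mathbf x,\mathbf z)-g(\mathbf x,\mathbf z')\big)^2=2\sum_j(1-r^j)\|g_j\|_2^2. \tag{1}$$
The gradient is the weak gradient. Also, a polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\|P\|_4\le3^{k/2}\|P\|_2$.

**Stochastic process generators.** An SPG [1] has the form $f=\sum_{s=1}^Sa_s\phi_s+\nu$. The coefficients $\mathbf a$ are decoded from a Gaussian latent vector $\mathbf h$, and $\nu$ is Gaussian white noise.

## 3 Problem setting and the main theorem

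A grid sampler $c$ draws a size $n\ge1$, and then independent points $\mathbf X_n=(\mathbf x_1,\dots,\mathbf x_n)$ from $\rho$. We assume
$$\mathbb En=N,\qquad\mathbb En^2\le2N^2.$$
This allows fixed sizes and the shifted geometric sizes of [1]. Observations are $y_i=f(\mathbf x_i)+\sigma\xi_i$, with independent standard Gaussian $\xi_i$. Let $w_p(\mathbf y|\mathbf X_n)$ be their density when $f\sim p$. We use the grid-functional divergence of these noisy values:
$$\mathcal D_{grid}[p\|q]:=\mathbb E_{n,\mathbf X_n\sim c}\,D_{KL}\big[w_p(\cdot|\mathbf X_n)\,\|\,w_q(\cdot|\mathbf X_n)\big]. \tag{2}$$
The true prior comes first, as in the maximum likelihood distillation of [1]. Either argument may also be an arbitrary family $w(\cdot|\mathbf X_n)$ of densities.

This divergence measures the quality of inference. Let $\mathcal D_m$ be a dataset of $m$ observations generated under $p$. The chain rule gives
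$$\frac1N\mathcal D_{grid}[p\|q]=\sum_{m\ge0}\frac{\mathbb P(n>m)}N\;\mathbb E\,D_{KL}\big[p(y|\mathbf x,\mathcal D_m)\,\|\,q(y|\mathbf x,\mathcal D_m)\big]. \tag{3}$$
The weights sum to one. So (3) is the average excess log loss of predicting with the posterior of $q$ instead of the true posterior.

For a nonincreasing sequence $\boldsymbol\tau=(\tau_k)_{k\ge0}$ and $B>0$, let $\mathcal I(B,\boldsymbol\tau)$ be the class of implicit processes that have a generator with
$$\|g\|_4^4\le B^2,\qquad\|g-g_{\le k}\|_2^2\le\tau_k\quad\text{for all }k.$$
Let $\mathcal S(B,L)$ be the class with $\|g\|_4^4\le B^2$ and $\mathbb E\|\nabla_{\mathbf z}g\|^2\le L$. By (1), it lies in $\mathcal I(B,\boldsymbol\tau)$ for $\tau_k=L/(k+1)$. Neither class assumes log-concavity, a parametric form, or regularity in $\mathbf x$.

An estimator knows $c$, $\sigma$ and the class. It receives independent functions $f_1,\dots,f_M\sim p$ and returns a process $\hat q$. The minimax error of a class is
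$$\mathcal R(N,M):=\inf_{\hat q}\ \sup_p\ \frac1N\,\mathbb E\,\mathcal D_{grid}[p\|\hat q].$$

**Theorem 1** (Minimax law). *Fix an integer $k\ge0$, the noise level $\sigma>0$ and the class parameters. Let $N\to\infty$ with $M/N^k\to\infty$ and $M/N^{k+1}\to0$. For $\mathcal I(B,\boldsymbol\tau)$ with $B\ge2\tau_0$,*
$$\mathcal R(N,M)\longrightarrow\tfrac12\log(1+\tau_k/\sigma^2).$$
*For $\mathcal S(B,L)$ with $B\ge2L$, the same limit holds with $\tau_k=L/(k+1)$.*

**Corollary 1** (Sample complexity). *Consider $\mathcal S(B,L)$ with $B\ge2L$. Fix $\epsilon>0$ such that $\lambda:=L/(\sigma^2(e^{2\epsilon}-1))$ exceeds one and is not an integer. As $N\to\infty$, the least $M$ with $\mathcal R(N,M)\le\epsilon$ is $\Theta(N^{\lfloor\lambda\rfloor})$.*

From now on we set $\sigma=1$. The general case follows on dividing $f$ by $\sigma$.

## 4 Optimal distillation using Stochastic Process Generators

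### 4.1 Compressing the latent space

Truncating $g$ at degree $k$ leaves about $J^k$ coefficients per input, and $J$ is unrestricted. We therefore replace $\mathbf z$ by a random linear image of $H$ signs. The next inequality bounds the effect on a marginal likelihood. It requires no continuity (Appendix A.1).

**Proposition 1** (Latent compression). *Let $U:\mathbb R^J\to[0,\infty)$ be measurable, with $\mathbb EU(\mathbf z)^2<\infty$. Let $G$ be a $J\times H$ matrix of independent standard Gaussians, and let $\mathbf s$ be uniform on $\{\pm1\}^H$. Then*
$$-\mathbb E_G\log\mathbb E_{\mathbf s}\,e^{-U(G\mathbf s/\sqrt H)}\le-\log\mathbb E\,e^{-U(\mathbf z)}+\Delta_U+2\sqrt{\Delta_U},$$
*where $\Delta_U:=\frac4H\mathbb E[U(\mathbf z)(U(\mathbf z)+1)]$.*

For a likelihood with $N$ observations, $U$ has order $N$. The loss is then $o(N)$ as soon as $H\gg N$.

The substitution is linear, so it does not raise the degree. Writing $s_A=\prod_{j\in A}s_j$, we can expand
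$$g_{\le k}\big(\mathbf x,G\mathbf s/\sqrt H\big)=\sum_{A\subseteq\{1,\dots,H\},\ |A|\le k}s_A\,\phi_A(\mathbf x). \tag{4}$$
There are $S=\sum_{j\le k}\binom Hj\le(H+1)^k$ terms. Let $q_G$ be the SPG
$$f=\sum_{|A|\le k}a_A\phi_A+\nu,\qquad a_A=\prod_{j\in A}\operatorname{sign}(h_j),\qquad\mathbf h\sim\mathcal N(0,I_H), \tag{5}$$
where $\nu$ has variance $\tau_k$. Its decoder does not depend on $p$. Define
$$\Delta:=100\cdot9^k(1+B)^2N^2/H.$$

**Proposition 2** (A universal decoder). *For every $p\in\mathcal I(B,\boldsymbol\tau)$, we have $\mathbb E_G\mathbb E_{\mathbf x}\sum_A\phi_A(\mathbf x)^2\le B$ and*
$$\mathbb E_G\,\mathcal D_{grid}[p\|q_G]\le\tfrac N2\log(1+\tau_k)+\Delta+2\sqrt\Delta.$$

The white noise absorbs the discarded degrees, which produces the logarithm (Appendix A.2).

### 4.2 Learning the basis functions

On a given grid, the only unknown in (5) is the $n\times S$ matrix $\theta=(\phi_A(\mathbf x_i))$. With $\chi(\mathbf s)=(s_A)_{|A|\le k}$, the model density is
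$$w_\theta(\mathbf y)=\mathbb E_{\mathbf s}\,\mathcal N\big(\mathbf y;\theta\chi(\mathbf s),(1+\tau_k)I_n\big).$$
Give the entries of $\theta$ independent $\mathcal N(0,B/S)$ priors. This is a Gaussian process latent variable model [14] with a polynomial kernel. Define $\hat w(\cdot|\mathbf X_n)$ in three steps.

1. Evaluate $f_1,\dots,f_M$ on $\mathbf X_n$ and add standard Gaussian noise, obtaining $\mathbf y^1,\dots,\mathbf y^M$.
2. For $m=0,\dots,M$, form the model's posterior predictive density given $\mathbf y^1,\dots,\mathbf y^m$.
3. Average these densities over $m$ and over the added noise.

**Proposition 3** (Finite-sample bound). *For all $k\ge0$, $H,M\ge1$ and $p\in\mathcal I(B,\boldsymbol\tau)$,*
$$\mathbb E\,\mathcal D_{grid}[p\|\hat w]\le\tfrac N2\log(1+\tau_k)+\Delta+2\sqrt\Delta+\frac{NS}{2(M+1)}\Big[1+\log\Big(1+\frac{(M+1)B}S\Big)\Big]. \tag{6}$$

**Remark.** The proof (Appendix A.3) uses only that each $\mathbf x_i$ has law $\rho$ given $n$. So (6) also covers any fixed set of inputs, listed in random order.

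### 4.3 From marginals to a process

The densities $\hat w(\cdot|\mathbf X_n)$ need not be the marginals of one process. Functional variational inference repairs this. We approximately minimize the *reverse* divergence $\mathcal D_{grid}[q\|\hat w]$ over all processes $q$ (Appendix A.4).

**Proposition 4** (Consistency at no cost). *For every $\eta>0$ there are $\delta,\delta'>0$, depending only on $\eta$, $B$ and $N$, with the following property. Let $\hat w$ be any family of densities, and let $q$ minimize $\mathcal D_{grid}[q\|\hat w]$ over all processes to within $\delta'$. Let $\hat q$ draw the zero function with probability $\delta$, and draw from $q$ otherwise. Then*
$$\mathcal D_{grid}[p\|\hat q]\le\mathcal D_{grid}[p\|\hat w]+\eta\qquad\text{for all }p\in\mathcal I(B,\boldsymbol\tau).$$

Hence a process-valued estimator satisfies (6) up to $\eta$. This final process need not have the form (5).

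### 4.4 Lower bounds and the final result

The next two propositions hold for $\mathcal I(B,\boldsymbol\tau)$ with $B\ge2\tau_0$. They also hold for $\mathcal S(B,L)$ with $B\ge2L$ and $\tau_k=L/(k+1)$. Both are proved in Appendix A.5.

**Proposition 5** (No method does better). *Let $N\to\infty$ with $M/N^{k+1}\to0$. For any families of densities $\hat w$ computed from $M$ function samples,*
$$\liminf\ \sup_p\ \tfrac1N\mathbb E\,\mathcal D_{grid}[p\|\hat w]\ge\tfrac12\log(1+\tau_k).$$
*This remains true if the estimator is also given the latent vector of each sample.*

Any sequence of prediction rules defines such a family, by multiplying its conditional densities. So the bound applies to the excess log loss (3) of every algorithm that learns the prior from $M$ samples, whether or not it builds a surrogate.

**Proposition 6** (Gaussian surrogates stop at the first step). *As $N\to\infty$,*
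$$\liminf\ \sup_p\ \inf_{w\ \mathrm{Gaussian}}\ \tfrac1N\mathcal D_{grid}[p\|w]\ge\tfrac12\log(1+\tau_1),$$
*even though the Gaussian densities $w(\cdot|\mathbf X_n)$ may be chosen with full knowledge of $p$.*

**Proof of Theorem 1.** Since $M/N^k\to\infty$, we can choose $H$ with $H/N\to\infty$ and $S/M\to0$. Every term of (6) after the first is then $o(N)$. Proposition 4 with $\eta=1$ gives the upper bound, and Proposition 5 gives the lower bound. □

**Proof of Corollary 1.** For $k=\lfloor\lambda\rfloor$,
$$\tfrac12\log(1+\tau_k)<\epsilon<\tfrac12\log(1+\tau_{k-1}).$$
Take $H=\lceil C_1N\rceil$ and $M=\lceil C_2S\rceil$, with large constants $C_1,C_2$. Then (6) and Proposition 4 give $\mathcal R\le\epsilon$ for large $N$. Conversely, suppose $M/N^k\to0$ along a subsequence. Proposition 5, applied with $k-1$, shows that eventually $\mathcal R>\epsilon$ along it. □

## 5 Related Works

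**Inference with implicit priors.** SPGs and the grid-functional divergence are due to [1], which proves a qualitative approximation theorem in maximum mean discrepancy. Later variational methods are reviewed in [5]. Lin et al. [6] show that a Gaussian process fitted to sample paths converges to the best Gaussian approximation of the prior. Proposition 6 shows how far this can be from optimal. Prior-fitted networks [25] also learn from prior draws, so Proposition 5 applies to them.

**Estimating generators.** The statistical guarantees of [8, 9] exploit smoothness together with a small latent or intrinsic dimension. Chen et al. [21] learn polynomial generators efficiently in a smoothed setting, when the output dimension is large relative to the latent dimension. Our latent dimension is unrestricted, and we do not recover the generator. Cryptographic constructions of simple generators [22] suggest that efficient algorithms will need further assumptions.

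**Polynomial regression.** Ghorbani et al. [18] found a staircase in the degree for kernel regression. Bizeul and Klartag [19] obtain polynomial sample bounds for Lipschitz regression under Gaussian designs, and the underlying approximation rate extends to strongly log-concave designs [20]. In regression the covariates are observed and their dimension enters the bound. Here the latents are hidden, and the grid size takes the place of their dimension.

**Proof techniques.** Random linear substitution in Gaussian polynomials comes from Ghazi, Kamath and Raghavendra [10], who use it to preserve correlations. Proposition 1 controls a full log marginal likelihood. It is related to soft covering [11] and to sampling by random subspaces [26]. Its proof draws on the martingale approaches to spin glasses [12] and hypercontractivity [13]. Proposition 3 uses the standard progressive mixture argument [15] and Bayesian regression regret bound [16]. Proposition 4 adapts Csiszár's inequality for information projections [17].

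## 6 Examples

**Bayesian neural networks.** Consider a network with $K$ weight layers,
$$\mathbf u^1=W^1\mathbf x/\sqrt d+\mathbf b^1,\qquad\mathbf u^{l+1}=W^{l+1}\psi(\mathbf u^l)/\sqrt{d_l}+\mathbf b^{l+1},\qquad f=u^K\in\mathbb R.$$
Here $d_l$ is the width of layer $l$, and all weights and biases are independent standard Gaussians.

**Proposition 7.** *Suppose $\psi$ is 1-Lipschitz, $\psi(0)=0$, and $\|\mathbf x\|^2\le d$ on $\mathcal T\subset\mathbb R^d$. Then the prior belongs to $\mathcal S\big(2^{K+2},K(K+3)/2\big)$, for all widths and all $d$.*

The proof is in Appendix A.6. At fixed depth and accuracy, polynomially many samples therefore suffice, even for an estimator that does not know they come from a network.

**Discontinuous generators.** Let $f(\mathbf x)=\operatorname{sign}\langle\mathbf e(\mathbf x),\mathbf z\rangle$ for any nonvanishing feature map $\mathbf e$. The second expectation in (1) equals $\frac4\pi\arccos r$. Taking $r=k/(k+1)$ gives $\tau_k=O(k^{-1/2})$, uniformly in $\mathbf e$.

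**Vanishing total error.** Suppose $\tau_k=O(e^{-\gamma k})$ for some $\gamma>0$. Take $k=\lceil(2/\gamma)\log N\rceil$, $H=\lceil9^kN^3\rceil$, $M=\lceil N^2S\rceil$ and $\eta=1/N$. Then $M=e^{O(\log^2N)}$, and Propositions 3 and 4 bound the *unnormalized* divergence by $O(N^{-1/2})$. If the grid always contains the training inputs, the chain rule gives the same bound for the joint posterior predictive on the remaining points.

## 7 Conclusion

For implicit priors with a fourth moment bound and a prescribed Hermite tail, we determined the limiting minimax distillation error between consecutive integer powers of $N$. Each further power of $N$ in the sample budget gains one Hermite degree, regardless of the latent dimension. This gives a statistical justification for replacing Gaussian surrogates by SPGs.

Our prediction guarantees assume exact conditioning of the surrogate, and they are averages over data drawn from the prior. The limit at $M\asymp N^k$ remains open, as does efficient computation for natural subclasses.

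# Appendix

## A Proof of Theoretical results

### A.1 Proof of Proposition 1

Write $a=\mathbf s/\sqrt H$, which is a unit vector, and set
$$W=-\log\mathbb E_ae^{-U(Ga)},\qquad W_0=-\log\mathbb Ee^{-U(\mathbf z)}.$$
Both are nonnegative. We may assume $\Delta_U>0$. Fix $\alpha>0$ and put
$$\kappa=4(1+\alpha)/H,\qquad\varphi(\ell)=\ell-\kappa\ell(\ell+1).$$
We will prove that
$$\mathbb P\big(\varphi(W)>W_0+r\big)\le e^{-\alpha r}\qquad\text{for all }r>0. \tag{7}$$

If $\varphi$ never takes the value $W_0+r$ on $[0,\infty)$, the event is empty. Otherwise, let $\ell>0$ be the smallest solution of $\varphi(\ell)=W_0+r$. The event in (7) then implies $W>\ell$. Define $\beta>1$ by $1/\beta=1-\kappa(\ell+1)$, so that $\ell=\beta(W_0+r)$.

**Step 1: a partition function with exponent $\beta$.** Let $(G_t)_{t\in[0,1]}$ be a matrix of independent Brownian motions with $G_1=G$. For each $a$, the process $G_ta$ is a standard Brownian motion in $\mathbb R^J$. Define
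$$m_t^a=\mathbb E\big[e^{-U(G_1a)}\,\big|\,G_t\big]\in(0,1].$$
For $t<1$, this martingale is a smooth positive function of $(t,G_ta)$. Hence $dm_t^a=m_t^a\,v_t^a\cdot(dG_t\,a)$ for a continuous process $v_t^a\in\mathbb R^J$. By martingale convergence, $m_t^a$ is also almost surely continuous at $t=1$.

Let $Z_t=\mathbb E_a(m_t^a)^\beta$, a finite average. Then
$$Z_0=e^{-\beta W_0}>e^{-\ell},\qquad Z_1\le e^{-W}.$$
Let $\langle\cdot\rangle_t$ denote the average over $a$ with weights proportional to $(m_t^a)^\beta$. Put $\Gamma_t=\langle v_t^aa^\top\rangle_t$. Itô's formula gives
$$\frac{dZ_t}{Z_t}=\beta\operatorname{tr}(\Gamma_t^\top dG_t)+\frac{\beta(\beta-1)}2\big\langle\|v_t^a\|^2\big\rangle_t\,dt.$$
Therefore the drift of $Z_t^{-\alpha}$ is
$$\frac{\alpha\beta^2}2Z_t^{-\alpha}\Big[(1+\alpha)\|\Gamma_t\|_F^2-(1-1/\beta)\big\langle\|v_t^a\|^2\big\rangle_t\Big]. \tag{8}$$

**Step 2: the drift is nonpositive while $Z_t\ge e^{-\ell}$.** For a unit vector $\mathbf e\in\mathbb R^H$, the sum $\mathbf e\cdot\mathbf s$ is 1-subgaussian. So $\mathbb E_{\mathbf s}\exp((\mathbf e\cdot\mathbf s)^2/4)\le\sqrt2$. The weights of $\langle\cdot\rangle_t$ have density at most $1/Z_t$ with respect to the uniform law. By Jensen's inequality,
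$$\frac H4\big\langle(\mathbf e\cdot a)^2\big\rangle_t\le\log\frac{\sqrt2}{Z_t}\le\ell+1.$$
Applying Cauchy–Schwarz to each row of $\Gamma_t$ gives
$$\|\Gamma_t\|_F^2\le\big\langle\|v_t^a\|^2\big\rangle_t\,\max_{\|\mathbf e\|=1}\big\langle(\mathbf e\cdot a)^2\big\rangle_t\le\frac{4(\ell+1)}H\big\langle\|v_t^a\|^2\big\rangle_t.$$
Since $1-1/\beta=4(1+\alpha)(\ell+1)/H$, the drift (8) is nonpositive.

**Step 3: stopping.** Let $\zeta$ be the first time that $Z_t\le e^{-\ell}$. On $[0,1)$, the process $Z_{t\wedge\zeta}^{-\alpha}$ is a bounded nonnegative supermartingale. If $W>\ell$, then $Z_1<e^{-\ell}$, and so $\zeta<1$. Thus
$$\mathbb P(W>\ell)\le\mathbb P(\zeta<1)\le e^{-\alpha\ell}Z_0^{-\alpha}=e^{-\alpha\beta r}\le e^{-\alpha r}.$$
This proves (7).

Integrating (7) gives $\mathbb E\varphi(W)\le W_0+1/\alpha$. By Jensen's inequality $W\le\mathbb E_aU(Ga)$, and each $Ga$ is standard Gaussian. Hence $\mathbb E[W(W+1)]\le\mathbb E[U(U+1)]$, and
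$$\mathbb EW\le W_0+1/\alpha+(1+\alpha)\Delta_U.$$
Take $\alpha=\Delta_U^{-1/2}$. □

### A.2 Proof of Proposition 2

Parseval's identity in (4) gives
$$\mathbb E_G\mathbb E_{\mathbf x}\sum_A\phi_A(\mathbf x)^2=\|g_{\le k}\|_2^2\le B.$$

Put $v=1+\tau_k$. On a grid, let $F(\mathbf z)$ and $\tilde F(\mathbf z)$ be the vectors of values of $g$ and $g_{\le k}$. Define $\tilde w(\mathbf y)=\mathbb E_{\mathbf z}\mathcal N(\mathbf y;\tilde F(\mathbf z),vI_n)$. Joint convexity of the KL divergence gives
$$\mathcal D_{grid}[p\|\tilde w]\le\mathbb E\Big[\frac n2\log v+\frac{n+\|F-\tilde F\|^2}{2v}-\frac n2\Big]\le\frac N2\log v. \tag{9}$$

For a fixed grid and fixed $\mathbf y$, apply Proposition 1 to $U(\mathbf z')=\|\mathbf y-\tilde F(\mathbf z')\|^2/(2v)$. It yields
$$\mathbb E_G\log\frac{\tilde w(\mathbf y)}{w_{q_G}(\mathbf y)}\le\Delta_U+2\sqrt{\Delta_U}. \tag{10}$$

Now let the grid be random, let $\mathbf y\sim w_p$, and let $\mathbf z'$ be independent of both. Conditionally on $n$, hypercontractivity gives
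$$\|y_i-\tilde F_i(\mathbf z')\|_4^2\le\big(\sqrt B+3^{1/4}+3^{k/2}\sqrt B\big)^2\le6\cdot3^k(1+B).$$
So $\mathbb E[U^2|n]^{1/2}\le3\cdot3^k(1+B)n$, and
$$\mathbb E[U(U+1)]\le12\cdot9^k(1+B)^2\,\mathbb En^2.$$
Hence $\mathbb E\Delta_U\le\Delta$. Average (10), use concavity of the square root, and add (9). □

### A.3 Proof of Proposition 3

Fix a grid and a matrix $\theta^*$. Put $M'=M+1$, $b=B/S$ and $v=1+\tau_k$. Let $\Pi$ be the prior on $\theta$, and define
$$Q(\mathbf y^1,\dots,\mathbf y^{M'})=\int\prod_{m=1}^{M'}w_\theta(\mathbf y^m)\,d\Pi(\theta).$$

Fix sign vectors $\mathbf s^1,\dots,\mathbf s^{M'}$, and let $\Lambda(\theta)=\prod_m\mathcal N(\mathbf y^m;\theta\chi(\mathbf s^m),vI_n)$. We apply the evidence lower bound with variational law $\mathcal N(\theta^*,\varsigma^2I)$, where $\varsigma^{-2}=1/b+M'/v$. Since $\|\chi(\mathbf s)\|^2=S$,
$$\log\frac{\Lambda(\theta^*)}{\int\Lambda\,d\Pi}\le\frac{M'nS\varsigma^2}{2v}+\frac{nS}2\Big(\frac{\varsigma^2}b-1+\log\frac b{\varsigma^2}\Big)+\frac{\|\theta^*\|_F^2}{2b}.$$
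By the choice of $\varsigma$, and since $v\ge1$, the right side is at most
$$R(\theta^*):=\frac{nS}2\log(1+M'b)+\frac{\|\theta^*\|_F^2}{2b}.$$
This bound does not depend on the signs. Averaging over them gives $Q\ge e^{-R(\theta^*)}\prod_mw_{\theta^*}(\mathbf y^m)$.

Convexity and the chain rule now give
$$\mathbb E\,D_{KL}[w_p\|\hat w]\le\frac1{M'}D_{KL}\big[w_p^{\otimes M'}\|Q\big]\le D_{KL}[w_p\|w_{\theta^*}]+\frac{R(\theta^*)}{M'}.$$
Take $\theta^*=(\phi_A(\mathbf x_i))$ from (4), and average over $G$ and the grid. Proposition 2 bounds the first term and gives $\mathbb E\|\theta^*\|_F^2\le NB$. This proves (6). □

### A.4 Proof of Proposition 4

Write $\mathcal D$ for $\mathcal D_{grid}$. Choose $\delta\in(0,1)$ with $3\delta-\log(1-\delta)\le\eta$. Let $u=\|\mathbf y\|^2/2$. Under any $p$ in the class,
$$\mathbb Eu^2\le C:=\tfrac12N^2(\sqrt B+3^{1/4})^4.$$
Put $A=C/(4\delta)$, $t=\delta^2e^{-A}$ and $\delta'=t\delta$.

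We may assume $\mathcal D[p\|\hat w]<\infty$. The mixture $q_t=(1-t)q+tp$ is a process. Expanding the logarithms gives
$$(1-t)\mathcal D[q\|\hat w]+t\mathcal D[p\|\hat w]=\mathcal D[q_t\|\hat w]+(1-t)\mathcal D[q\|q_t]+t\mathcal D[p\|q_t].$$
Near-optimality of $q$ gives $\mathcal D[q_t\|\hat w]\ge\mathcal D[q\|\hat w]-t\delta$. Therefore
$$\mathcal D[p\|q_t]\le\mathcal D[p\|\hat w]+\delta. \tag{11}$$

Let $w_0$ be the standard Gaussian density. Since $w_p\le(2\pi)^{-n/2}=e^uw_0$,
$$\frac{w_{q_t}}{w_{\hat q}}\le\frac1{1-\delta}+\frac t\delta e^u\le\frac{1+\delta e^{u-A}}{1-\delta}.$$
Also,
$$\log(1+\delta e^{u-A})\le\delta+(u-A)_+\le\delta+u^2/(4A).$$
Taking expectations under $p$, we get
$$\mathcal D[p\|\hat q]\le\mathcal D[p\|q_t]+2\delta-\log(1-\delta).$$
Together with (11), this proves the claim. □

For the $\hat w$ of Section 4.2, the objective is jointly Borel in the samples and in $q$, which ranges over a Polish space. A universally measurable $\delta'$-minimizer therefore exists [24, Proposition 7.50].

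### A.5 Proof of Propositions 5 and 6

We may assume $\tau_k>0$. Fix $\tau\in(0,\tau_k)$ and put $j=k+1$. All entropies and mutual informations below are conditional on the grid and averaged over it. Let $h_0=\frac N2\log(2\pi e)$ be the entropy of the noise.

**A random prior.** Let $\mathbf z=(\mathbf z^1,\dots,\mathbf z^j)$, with blocks in $\mathbb R^H$ and $H<N$. Define
$$\Phi(\mathbf z)=H^{-j/2}\,\mathbf z^1\otimes\cdots\otimes\mathbf z^j\in\mathbb R^P,\qquad P=H^j.$$
Then $\mathbb E\Phi\Phi^\top=I/P$ and $\mathbb E\|\Phi\|^4=(1+2/H)^j$.

Partition $\mathcal T$ into $T$ cells of equal mass. Draw independent vectors $\vartheta_1,\dots,\vartheta_T\sim\mathcal N(0,\tau I_P)$. On cell $t$, set
$$g_\vartheta(\mathbf x,\mathbf z)=\vartheta_t\cdot\Phi(\mathbf z).$$
Let $p_\vartheta$ be the resulting process. Its generator has pure Hermite degree $j$.

As $T\to\infty$, the law of large numbers gives
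$$\|g_\vartheta\|_2^2\to\tau,\qquad\|g_\vartheta\|_4^4\to3\tau^2(1+2/H)^j.$$
The second limit is below $B^2$ for large $H$. Moreover, $\mathbb E\|\nabla_{\mathbf z}g_\vartheta\|^2=j\|g_\vartheta\|_2^2$. So, for either class, the event $E$ that $p_\vartheta$ belongs to it has probability tending to one.

We have $\mathcal D_{grid}[p_\vartheta\|w_0]\le\frac N2\|g_\vartheta\|_2^2$, and the right side has second moment bounded uniformly in $T$. By Cauchy–Schwarz,
$$\mathbb E\big[\mathbf 1_{E^c}\,\mathcal D_{grid}[p_\vartheta\|w_0]\big]\to0\qquad(T\to\infty). \tag{12}$$
Let $V$ be the event that the grid points lie in distinct cells. Then $\mathbb E[n\mathbf 1_V]\to N$ as $T\to\infty$.

**Knowing the prior leaves little entropy.** Let $\mathbf z'$ be an $r$-correlated copy of $\mathbf z$, with $1-r^2=H/N$. Let $F$ be the vector of function values on the grid. Then $\mathbb E[F(\mathbf z)|\mathbf z',\vartheta]=r^jF(\mathbf z')$. In a Gaussian channel with unit noise, mutual information is at most half the total input variance. Hence
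$$
\begin{aligned}
h(\mathbf y|\vartheta)-h_0=I(\mathbf z;\mathbf y|\vartheta)&\le I(\mathbf z;\mathbf z')+I(\mathbf z;\mathbf y|\mathbf z',\vartheta)\\
&\le\frac{jH}2\log\frac NH+\frac{N\tau}2(1-r^{2j})\\
&\le\frac{jH}2\Big(\log\frac NH+\tau\Big).
\end{aligned}\tag{13}
$$
This is $o(N)$ when $H/N\to0$.

**Proof of Proposition 5.** Choose $H\to\infty$ with $H/N\to0$ and $M/P\to0$. This is possible because $M/N^j\to0$.

Let $\mathcal O$ consist of the $M$ functions, their latent vectors, and any randomness of the estimator. Let $\mathsf P$ be the projection onto the span of the $M$ vectors $\Phi(\mathbf z_m)$. About $\vartheta$, the information in $\mathcal O$ is exactly the projections $\mathsf P\vartheta_t$.

Given $\mathcal O$ and the fresh latent $\mathbf z$, the vector $\mathbf y$ is therefore Gaussian with covariance at least $I_n$. On $V$, its covariance is
$$\big(1+\tau\|(I-\mathsf P)\Phi(\mathbf z)\|^2\big)I_n.$$
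Furthermore,
$$\mathbb E\,\big|\,\|(I-\mathsf P)\Phi\|^2-1\big|\le e_N:=M/P+\sqrt{(1+2/H)^j-1}\to0.$$
The map $u\mapsto\log(1+\tau u)$ is $\tau$-Lipschitz on $[0,\infty)$, so
$$h(\mathbf y|\mathcal O)-h_0\ge h(\mathbf y|\mathcal O,\mathbf z)-h_0\ge\tfrac12\mathbb E[n\mathbf 1_V]\big(\log(1+\tau)-\tau e_N\big). \tag{14}$$

Given an estimator $\hat w$, let $w'=(\hat w+w_0)/2$. Cross-entropy is at least entropy, so
$$\mathbb E\,\mathcal D_{grid}[p_\vartheta\|w']\ge h(\mathbf y|\mathcal O)-h(\mathbf y|\vartheta).$$
Use $w'\ge\hat w/2$ on $E$ and $w'\ge w_0/2$ on $E^c$. The left side is then at most the sum of $\sup_p\mathbb E\,\mathcal D_{grid}[p\|\hat w]$, $\log2$, and the term in (12).

Let $T\to\infty$, and apply (13) and (14). We obtain
$$\sup_p\tfrac1N\mathbb E\,\mathcal D_{grid}[p\|\hat w]\ge\tfrac12\log(1+\tau)-o(1),$$
uniformly over estimators. Finally, let $\tau\uparrow\tau_k$. □

**Proof of Proposition 6.** Take $k=1$ and $H=\lceil N^{3/4}\rceil$, so that $P\ge N^{3/2}$. For each $\vartheta$, the best Gaussian matches the mean and covariance of $\mathbf y$. Its divergence, averaged over $\vartheta$, is
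$$\tfrac12\mathbb E\log\det(I+\Sigma)-I(\mathbf z;\mathbf y|\vartheta).$$
Here $\Sigma$ is the Gram matrix of the vectors $\vartheta_t/\sqrt P$ at the grid points.

The $i$-th successive Schur complement of $I+\Sigma$ is at least one plus the squared distance from the $i$-th vector to the span of its predecessors. On $V$, this squared distance has the law of $\tau\chi^2_{(P-i+1)_+}/P$. Its mean absolute deviation from $\tau$ is at most $\tau(n/P+\sqrt{2/P})$. Hence
$$\mathbb E\log\det(I+\Sigma)\ge\mathbb E[n\mathbf 1_V]\log(1+\tau)-\tau\big(2N^2/P+N\sqrt{2/P}\big).$$
The last term is $o(N)$, and so is (13). The best Gaussian is at least as good as $w_0$, so (12) removes the contribution of $E^c$. Let $T\to\infty$, then $N\to\infty$, and then $\tau\uparrow\tau_1$. □

### A.6 Proof of Proposition 7

Fix $\mathbf x$, and let $u^l$ denote one coordinate of layer $l$. Given the previous layer, $u^{l+1}$ is centered Gaussian with variance $1+\|\psi(\mathbf u^l)\|^2/d_l$. Therefore
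$$\mathbb E(u^l)^2\le l+1,\qquad\|u^{l+1}\|_4^2\le\sqrt3\,\big(1+\|u^l\|_4^2\big).$$
Since $\|u^1\|_4^2\le2\sqrt3$, induction gives $\|u^l\|_4^2\le2^{l+2}$.

Compute $\tilde u^l$ from an $r$-correlated copy of all the parameters, with $0\le r<1$. Put $D_l=\mathbb E(u^l-\tilde u^l)^2$. Then $D_1\le4(1-r)$, and
$$D_{l+1}=r\,\mathbb E\big(\psi(u^l)-\psi(\tilde u^l)\big)^2+2(1-r)\,\mathbb E(u^{l+1})^2\le D_l+2(1-r)(l+2).$$
So $D_K\le(1-r)K(K+3)$. Average over $\mathbf x$, divide by $2(1-r)$, and let $r\uparrow1$ in (1). Monotone convergence gives $\sum_jj\|g_j\|_2^2\le K(K+3)/2$. □
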